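\documentclass[11pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf Convergence and complete forgetting\\[0.3em] in finite interacting tempering}

\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Interacting tempering is an adaptive MCMC algorithm in which chains at $n+1$ temperatures draw proposals from the history of their hotter neighbor. Barta showed that, for targets with exponentially bounded likelihood ratios, it forgets its starting distribution up to a prescribed error $\epsilon$ in $O(n\log n)$ steps, although convergence can take exponentially long. We ask how long it takes to forget the remaining $\epsilon$. For every such target and every choice of local moves, we show that the process has both converged and forgotten its start by time $\exp(\Gamma_n+O(n^{3/4}))$. Here $\Gamma_n$ is an explicit sum of branching random walk speeds, determined by the partition function. The exponent is sharp for convergence whenever local moves are slow to leave the most likely states, as in the random energy model. For Barta's needle in a haystack, the uniformly started process converges at time $(2e)^n=(5.43\ldots)^n$, with an explicit limit profile, while a trace of the starting state survives until time $(14.56\ldots)^n$.
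\end{abstract}

\section{Introduction}

Tempering algorithms sample from a difficult distribution $\pi$ by connecting it to an easy one through a ladder of intermediate distributions $\pi_0,\dots,\pi_n=\pi$. In \emph{interacting tempering} \cite{FMP}, a simplified form of the equi-energy sampler \cite{KZW}, the chain at level $j$ mixes local moves with Metropolis moves proposed from the entire history of level $j-1$. The resulting process is not Markovian, so forgetting the start and converging to the target are different things.

Barta \cite{Barta} showed how different they can be. Suppose that $\pi(x)/\pi(y)\le e^{nD}$ for all $x,y$, where $n$ is the dimension. With a burn-in tuned to an error parameter $\epsilon$, any two starting distributions lead to laws within distance $\epsilon$ after $O(n\log n)$ steps. Yet for a ``needle in a haystack'' on $\{0,1\}^n$, convergence takes at least of order $2^n/n$ steps. A Markov chain would reduce an error $\epsilon$ to $\epsilon^2$ by running twice as long. \emph{How long does interacting tempering need to forget its last $\epsilon$?} This question leads us to the convergence time itself, for which \cite{Barta} gives no upper bound.

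Most of the existing theory treats a fixed ladder. There are central limit theorems \cite{Atchade,BDD,FMPV}, concentration bounds under curvature assumptions \cite{PS}, and a rate $O(t^{-1/2})$ for two levels \cite{AW}. Error bounds for related algorithms with many levels appear in \cite{AW,BrDD,DD}. Their constants depend on the number of levels, except under stability assumptions on an underlying Feynman--Kac semigroup \cite{DD}. Lower bounds in terms of the dimension come from hitting times and conductance \cite{Barta,SW}. To our knowledge, none of this work identifies the exponential order of the convergence time.

Our main result is that, for all targets as above and all local moves, convergence and forgetting are complete by time $\exp(\Gamma_n+O(n^{3/4}))$, where
\[
\Gamma_n=\sum_{j=1}^n\gamma\Big(\max_x\frac{\pi_j(x)}{\pi_{j-1}(x)}\Big),\qquad \gamma(r)\ge1\ \text{ solves }\ e^{\gamma}=er\gamma .
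\]
We prove a matching lower bound when local moves are slow to leave the most likely states. We then analyze the needle in a haystack. From a uniform start it converges at time $(2e)^ne^{O(\sqrt n)}$, which is slower than exhaustive search by a factor of about $e^n$. Its last $\epsilon$ is forgotten only at time $e^{\gamma(2)n+o(n)}$. So in the example designed to show that forgetting comes long before convergence, complete forgetting comes exponentially later than convergence from a typical start.

Sections \ref{sec:ass}--\ref{sec:alg} contain the assumptions, some examples and the algorithm. Section \ref{sec:main} proves the upper bound and section \ref{sec:low} the lower bound. Section \ref{sec:needle} treats the needle, and section \ref{sec:diag} draws some conclusions for convergence diagnostics.

\section{Assumptions}\label{sec:ass}

Throughout, $\pi$ stands for a sequence of distributions on finite spaces $\X$, indexed by $n$. We write $\mu f$ or $\mu(f)$ for $\sum_x\mu(x)f(x)$, $\|\cdot\|$ for total variation distance, and $\osc(f)=\max f-\min f$. We always assume the following.
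\begin{enumerate}[label=(\Alph*)]
\item
\begin{enumerate}[label=(\arabic*)]
\item We are given a Markov kernel $P^{(0)}$ that preserves the uniform distribution, such that any two rows of its $n^2$-th power are at distance at most $1/2$.
\item There is a constant $D$ such that $\pi(x)/\pi(y)\le e^{nD}$ for all $x,y$.
\end{enumerate}
\end{enumerate}
For large $n$ this is implied by assumption (A) of \cite{Barta}. Put
\[
w(x):=(\pi(x)/\pi_{\max})^{1/n}\in[e^{-D},1],\qquad \pi_j\propto w^j\ \ (j\ge0),\qquad \rho_j:=\pi_{j-1}(w),\qquad r_j:=1/\rho_j .
\]
Then $\pi_0$ is uniform, $\pi_n=\pi$, and $\pi_j=r_jw\pi_{j-1}$. Since $\Var_{\pi_{j-1}}(w)=\rho_j(\rho_{j+1}-\rho_j)$, the $\rho_j$ are nondecreasing and these variances sum to at most one. By Cauchy--Schwarz,
\begin{equation}\label{eq:sigma}
\sigma_1+\dots+\sigma_j\le\sqrt j,\qquad\text{where }\sigma_i:=\pi_{i-1}|w-\rho_i| .
\end{equation}
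Let $\gamma_j:=\gamma(r_j)$ and $\Gamma_j:=\gamma_1+\dots+\gamma_j$. The $\gamma_j$ are nonincreasing, at most $\gamma(e^D)$, and satisfy
\begin{equation}\label{eq:gamma}
\gamma_j=1+\log r_j+\log\gamma_j .
\end{equation}

For $1\le j\le n$, the local moves are given by an arbitrary Markov kernel $P^{(j)}$ that preserves $\pi_j$. For the lower bound only, we need a second assumption.
\begin{enumerate}[label=(\Alph*),start=2]
\item There is a constant $u_0\in(0,1)$ such that $\pi(w)\le u_0^2$, and such that $P^{(j)}(x,x)\ge1-n^{-3}$ for all $j\ge\sqrt n$ and all $x\in W:=\{w>u_0\}$.
\end{enumerate}
All statements are for large $n$. The letters $c,C$ denote positive constants that may change from line to line. In section \ref{sec:main} they depend only on $D$ and on the interaction probability $v$.

\section{Examples}\label{sec:ex}

Suppose that the free energy $\varphi(s):=\lim n^{-1}\log\pi_0(w^{sn})$ exists. By convexity, $\log\rho_{\lceil sn\rceil}\to\varphi'(s)$ wherever the derivative exists, so
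\[
\frac{\Gamma_n}{n}\longrightarrow\int_0^1\gamma\big(e^{-\varphi'(s)}\big)\,ds .
\]

\noindent{\bf Spin systems.} The Ising, Potts, Edwards--Anderson and exponential random graph models listed in \cite[section 3]{Barta} satisfy (A). Consider an Ising or Potts ferromagnet at fixed $\beta>0$, on a bounded degree graph with $n$ vertices and at least $cn$ edges. Each edge is unsatisfied with probability bounded below, so the first half of (B) holds. The second half can be arranged for any kernels by replacing $P^{(j)}$ with $(1-n^{-3})I+n^{-3}P^{(j)}$ for $j\geq 1$, a polynomial slowdown.

\vspace{0.5em}
\noindent{\bf The random energy model.} Let $\pi(x)\propto\exp(\beta\sqrt n\,g_x)$ on $\{0,1\}^n$, with iid standard normal $g_x$ and $0<\beta<\beta_c:=\sqrt{2\log2}$. Let $P^{(j)}$ be the lazy single-flip Metropolis kernel. Almost surely, $\max g_x$ and $-\min g_x$ are asymptotic to $\beta_c\sqrt n$, and $\varphi(s)=s^2\beta^2/2-s\beta\beta_c$ for $0\le s\le\beta_c/\beta$ \cite[chapter 9]{Bovier}. This gives (A) and the first half of (B). By a union bound, for large $n$ no two neighbors satisfy $g_x+g_y>1.5\beta_c\sqrt n$. A state with $g_x>0.9\beta_c\sqrt n$ is therefore left with probability at most $e^{-0.3\beta\beta_cj}$ under $P^{(j)}$. So (B) holds with $u_0$ close to one, and $\Gamma_n/n\to\int_0^1\gamma(e^{\beta(\beta_c-s\beta)})\,ds$.

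\vspace{0.5em}
\noindent{\bf The needle in a haystack.} Fix $\delta\in(0,1]$. Following \cite{Barta}, give weight $2^n/\delta$ to one state $z\in\{0,1\}^n$ and weight one to all others, and use lazy single-flip Metropolis kernels at all levels. With $r:=2\delta^{-1/n}$, we have $w=1/r$ off $z$, $P^{(j)}(z,z)=1-r^{-j}/2$ and $\pi(z)\to1/(1+\delta)$. So (A) and (B) hold, with $W=\{z\}$. Since $\rho_j=1/r+O(r^{j-n})$, we get $\Gamma_n/n\to\gamma(2)=2.678\ldots$, and $e^{\gamma(2)}=14.56\ldots$

\section{The algorithm}\label{sec:alg}

Fix $v\in(0,1)$ and let $\lambda:=ve^{-D}$. Choose burn-in lengths $G_0,G\ge0$ and put $t_j:=G_0+jG$. We assume $G=O(\log n)$ and $t_n\le n^2$. The usual algorithm has $G_0=G=0$. Barta takes $G_0=O(n\log n)$ and
\begin{equation}\label{eq:G}
G=\Big\lceil\log\frac{n+1}{\epsilon}\Big/\log\frac1{1-\lambda}\Big\rceil .
\end{equation}
For a function $h$ of time and $t\ge t_j$, write $\Av_{j,t}h:=(t-t_j+1)^{-1}\sum_{s=t_j}^th(s)$. For a probability measure $\nu$, define
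\[
a(x,y):=1\wedge\frac{w(y)}{w(x)},\qquad K_\nu g(x):=g(x)+\sum_y\nu(y)a(x,y)\,[g(y)-g(x)] .
\]

\vspace{0.5em}
\noindent{\bf The algorithm:} The process $X_t=(X_t^{(0)},\dots,X_t^{(n)})$ evolves as follows. Level $0$ is a Markov chain with kernel $P^{(0)}$. Let $\hat\pi_{j,t}$ be the empirical distribution of $X^{(j)}_{t_j},\dots,X^{(j)}_t$. Level $j\ge1$ rests until time $t_{j-1}$. From then on, its step from $t$ to $t+1$ uses the kernel $Q_{\nu_t}$, where
\[
Q_\nu:=(1-v)P^{(j)}+vK_\nu,\qquad\nu_t:=\hat\pi_{j-1,t} .
\]
All random choices are independent. $\Box$

\vspace{0.5em}
Given the starting state and the whole paths of the levels below $j$, level $j$ is a time-inhomogeneous Markov chain. We write $\mu_t$ for the law of $X^{(j)}_t$ given the paths of the levels below $j$. The index $j$ is suppressed in $\mu_t$, $\nu_t$ and $Q_\nu$.

\begin{remark}
We have the usual minorization $K_\nu(x,y)\ge\nu(y)w(y)$ for the independence sampler \cite{MT}. Hence $Q_\nu$ contracts oscillations by a factor $1-v\nu(w)\le1-\lambda$. For $s\le t$, the conditional covariance of $f(X_s^{(j)})$ and $f(X_t^{(j)})$ is then at most $(1-\lambda)^{t-s}\osc(f)\,\mu_s|f|$. So for any interval $I$ of times from $t_j$ on,
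\begin{equation}\label{eq:var}
\Var\Big(\sum_{s\in I}f(X^{(j)}_s)\ \Big|\ \text{levels below }j\Big)\le C\osc(f)\sum_{s\in I}\mu_s|f| .
\end{equation}
For $j=0$ the same holds with $4n^2$ in place of $C$, by (A)(1). We also note that
\begin{equation}\label{eq:slow}
\|\hat\pi_{j,t}-\hat\pi_{j,s}\|\le2(t-s)/t\qquad(n^3\le s\le t),
\end{equation}
and that for any state $z$ with $w(z)=1$,
\begin{equation}\label{eq:z}
\mu_{s+1}(z)=v\nu_s(z)+[1-v\nu_s(w)]\,\mu_s(z)+(1-v)\big[\mu_sP^{(j)}(z)-\mu_s(z)\big].
\end{equation}
\end{remark}

\begin{remark}
Iterated time averages are described by \emph{backward times}. Given a level $\ell$ and a time $\tau_\ell\ge t_\ell$, draw $\tau_{j-1}$ uniformly from $\{t_j,\dots,\tau_j\}$, for $j=\ell,\dots,1$. Writing $\tau_{j-1}=t_j+\lfloor V_j(\tau_j-t_j+1)\rfloor$ with iid uniform variables $V_j$, we get
\begin{equation}\label{eq:back}
|\tau_j-\tau_\ell V_\ell\cdots V_{j+1}|\le2n^3 .
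\end{equation}
So, as long as $\tau_j$ is large, $\log\tau_j$ is essentially a random walk with standard exponential downward steps.
\end{remark}

\section{Main result}\label{sec:main}

Let $\Law_x$ denote the law when $X_0=x$, and put
\[
d(t):=\max_{x,j}\|\Law_x(X_t^{(j)})-\pi_j\|,\qquad\bar d(t):=\max_{x,y}\|\Law_x(X_t)-\Law_y(X_t)\| .
\]
In this notation, \cite[Theorem 1]{Barta} says that $\bar d(t)\le\epsilon$ for $t\ge t_n$, with the burn-in chosen there.

\begin{theorem}\label{thm:up}
There is a constant $C=C(D,v)$ such that the following holds for every target satisfying (A) and all local kernels. If $0\le j\le n$ and $t\ge\exp(\Gamma_j+Cn^{3/4})$, then for all starting states $x$ and all functions $f$,
\[
\|\Law_x(X_t^{(j)})-\pi_j\|\le e^{-\sqrt n},\qquad\E_x|\hat\pi_{j,t}f-\pi_jf|\le e^{-\sqrt n}\osc(f).
\]
Moreover, $d(t)$ and $\bar d(t)$ are at most $e^{-\sqrt n}$ for all $t\ge\exp(\Gamma_n+Cn^{3/4})$.
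\end{theorem}

\begin{remark}
By \eqref{eq:gamma}, $e^{\Gamma_n}=|\X|\pi_{\max}\prod_j(e\gamma_j)$. The factor $|\X|\pi_{\max}$ is the expected cost of rejection sampling from the uniform distribution.
\end{remark}

\begin{remark}
Here is a heuristic for the exponent. To reconstruct $X^{(j)}_t$, we need the proposals back to the last one that would have been accepted from every state. There are $r_j$ of these on average, each taken from a uniformly chosen earlier time at level $j-1$. In logarithmic time this is a branching random walk with exponential steps, whose extreme particle has speed $\gamma(r_j)$ \cite{Biggins}; see \cite{FZ} for time-dependent parameters. The start can matter as long as this particle reaches time zero. The constant $1/\gamma(2)$ is familiar from the saturation level of random binary search trees \cite{Devroye}.
\end{remark}

The main work is to show that sampling errors do not travel more slowly than this, whatever the local moves are. We study them in a comparison process $Y$. Fix integers $T_j\ge n^3$. The states $Y_0^{(j)}\sim\pi_j$ are independent, and all levels move from time zero, level $0$ by $P^{(0)}$. Let $\check\pi_{j,t}$ be the empirical distribution of $Y^{(j)}_{t_j},\dots,Y^{(j)}_t$. Level $j\ge1$ uses the kernel $Q_{\nu_t}$, with the exact proposal $\nu_t:=\pi_{j-1}$ for $t<T_j$, and with $\nu_t:=\check\pi_{j-1,t}$ for $t\ge T_j$. The bounds \eqref{eq:var} and \eqref{eq:slow} apply to $Y$ as well.

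\emph{For the rest of this section, $\mu_t$ and $\nu_t$ refer to $Y$.} Put $\Delta_t:=\mu_t-\pi_j$ and $\Delta_t':=\nu_t-\pi_{j-1}$, and let $h_u:=\one\{w>u\}$. Let $\G_0$ be the sure event, and
\[
\G_j:=\G_{j-1}\cap\big\{|\Delta_th_u|\le1/n\text{ and }|\Delta'_th_u|\le1/n\text{ for all }t,u\big\}.
\]
This event is determined by the levels below $j$. On it, $\Delta_t$ and $\Delta'_t$ integrate any function of $w$ with total variation $V$ to at most $V/n$ in absolute value.

Fix $\alpha\in[1/n,1/2]$ and define
\[
[f]_j:=\min_{c\in\mathbb R}\pi_j|f-c|,\qquad N_j(f):=\osc(f)^\alpha[f]_j^{1-\alpha}\le\osc(f).
\]
Call $g$ \emph{centered} if $\pi_j|g|=[g]_j$. In that case $\min g\le0\le\max g$, so for $0\le h\le1$,
\begin{equation}\label{eq:mult}
\osc(hg)\le\osc(g),\qquad N_j(hg)\le N_j(g),\qquad N_{j-1}(hg)\le e^DN_j(g).
\end{equation}

\begin{prop}\label{prop:Y}
There are numbers $A_0\le\dots\le A_n$, not depending on the $T_j$, with
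$A_j\le n^4e^{C\sqrt j}\prod_{i\le j}\frac{r_i^\alpha}{1-\alpha}$,
such that for all $j$, all $f$ and all $t\ge n^3$,
\begin{equation}\label{eq:Y}
\max\Big\{\E\big[|\Delta_tf|;\G_j\big],\ \E\big[|\check\pi_{j,t}f-\pi_jf|;\G_j\big]\Big\}\le A_jN_j(f)\,t^{-\alpha}.
\end{equation}
Furthermore, $\PP(\G_{j-1}\setminus\G_j)\le Cn^3(A_{j-1}T_j^{-\alpha})^{1/2}$ for $j\ge1$.
\end{prop}

We propagate errors from level to level, as in \cite{DD}, using the linearization that appears in \cite{Atchade}:
\[
Q:=Q_{\pi_{j-1}},\qquad Hg(y):=\sum_x\pi_j(x)a(x,y)\,[g(y)-g(x)] .
\]
The key estimate is the following. Together with \eqref{eq:sigma}, it shows that the choice of local moves costs at most a factor $e^{C\sqrt n}$ over the whole ladder.

\begin{lemma}\label{lem:lin}
For all $f$ we have $N_j(Qf)\le(1-\lambda)N_j(f)$, $N_{j-1}(Hf)\le CN_j(f)$, and
\[
v\sum_{k\ge0}N_{j-1}(HQ^kf)\le r_j^\alpha(1+C\sigma_j)N_j(f).
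\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:lin}.} Since $Q(x,\cdot)\ge v\rho_j\pi_j$ and $Q$ preserves $\pi_j$, it contracts both $\osc$ and $[\cdot]_j$ by a factor $1-v\rho_j\le 1-\lambda$. The number $Hg(y)+\pi_jg$ is an average of values of $g$, so $\osc(Hg)\le\osc(g)$. Hence
\begin{equation}\label{eq:oscsum}
v\sum_k\osc(HQ^kf)\le r_j\osc(f).
\end{equation}
Next let $a_1(x):=1\wedge(\rho_j/w(x))$ and $a_2(y):=1\wedge(w(y)/\rho_j)$. Then $\pi_j(x)a_1(x)=\pi_{j-1}(x)a_2(x)$ for all $x$, and
\[
|a(x,y)-a_1(x)|\le e^D|w(y)-\rho_j|,\qquad|a(x,y)-a_2(y)|\le e^D|w(x)-\rho_j| .
\]
Let $g$ be centered, and write
\begin{align*}
Qg(x)&=(1-v)P^{(j)}g(x)+v\big[1-\pi_{j-1}(a(x,\cdot))\big]g(x)+v\,\pi_{j-1}(a(x,\cdot)g),\\
Hg(y)&=\pi_j(a(\cdot,y))\,g(y)-\pi_j(a(\cdot,y)g).
\end{align*}
Replace the four occurrences of $a$ by $a_1,a_2,a_2,a_1$, in this order. The measures $\pi_j$ and $\pi_{j-1}$ agree up to a factor $e^D$. So the change in $Qg$, measured in $L^1(\pi_j)$, and the change in $Hg$, measured in $L^1(\pi_{j-1})$, are both at most $C\sigma_j[g]_j$. The last term in each line has become constant. Therefore
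\[
[Qg]_j\le[g]_j-v\pi_j(a_1|g|)+C\sigma_j[g]_j,\qquad[Hg]_{j-1}\le\pi_{j-1}(a_2|g|)+C\sigma_j[g]_j .
\]
The terms with $a_1$ and $a_2$ cancel in the sum $[Qg]_j+v[Hg]_{j-1}$, which is thus at most $(1+C\sigma_j)[g]_j$. This proves the second claim. Taking $g=Q^kf$ and telescoping gives
\[
v\sum_k[HQ^kf]_{j-1}\le[f]_j+C\sigma_j\sum_k[Q^kf]_j\le(1+C\sigma_j/\lambda)[f]_j .
\]
H\"older's inequality and \eqref{eq:oscsum} finish the proof. $\Box$

\vspace{0.5em}
\noindent{\bf Proof of Proposition \ref{prop:Y}.} \emph{Step 1: a density bound.} Let $M_j:=\big(\frac{n+e^D}{n-e^D}\big)^j\le C$. We claim that $\E[\mu_t(x);\G_j]\le M_j\pi_j(x)$ for all $t,x$. This is clear if $j=0$ or $t=0$. In general,
\[
\mu_{t+1}(x)=(1-v)\mu_tP^{(j)}(x)+v\mu_t(x)\big[1-\nu_t(a(x,\cdot))\big]+v\nu_t(x)\mu_t(a(\cdot,x)).
\]
In each argument, $a$ is a monotone function of $w$ with values in $[e^{-D},1]$. So on $\G_j$,
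\[
\nu_t(a(x,\cdot))\ge(1-e^D/n)\,\pi_{j-1}(a(x,\cdot)),\qquad\mu_t(a(\cdot,x))\le(1+e^D/n)\,\pi_j(a(\cdot,x)).
\]
Since $\pi_j(x)\pi_{j-1}(a(x,\cdot))=\pi_{j-1}(x)\pi_j(a(\cdot,x))$, the claim follows by induction on $j$ and $t$.

\emph{Step 2: fluctuations.} Let $f$ be centered, $t\ge n^3$, and $F:=\check\pi_{j,t}f-\Av_{j,t}(\mu_\cdot f)$. Step 1 and \eqref{eq:var} give $\E[|F|;\G_j]\le C[f]_j$ and $\E[|F|;\G_j]\le Cn(\osc(f)[f]_j/t)^{1/2}$. The geometric mean of these bounds, with weights $1-2\alpha$ and $2\alpha$, gives
\begin{equation}\label{eq:fluct}
\E[|F|;\G_j]\le CnN_j(f)t^{-\alpha}.
\end{equation}
Since $\Delta_t=0$ at level $0$, this proves \eqref{eq:Y} for $j=0$ with $A_0:=n^3$.

\emph{Step 3: the induction step.} Assume \eqref{eq:Y} at level $j-1$. For signed measures $\mu,\nu$, define
\begin{equation}\label{eq:B}
\begin{split}
B(\mu,\nu)g&:=\sum_{x,y}\mu(x)\nu(y)a(x,y)[g(y)-g(x)]\\
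&=\int_0^1\big[\mu(h_u/w)\,\nu(h_ug)-\mu(h_ug/w)\,\nu(h_u)\big]\,du .
\end{split}
\end{equation}
The second form uses $a(x,y)=w(x)^{-1}\int_0^1h_u(x)h_u(y)\,du$. Adding a constant to $g$ does not change $B(\mu,\nu)g$, so we may always center $g$. We have $\Delta_{t+1}=\Delta_tQ+vB(\mu_t,\Delta'_t)$, and $\Delta_t=0$ for $t\le T_j$. Hence
\begin{equation}\label{eq:duhamel}
\Delta_tf=v\sum_{s=T_j}^{t-1}B(\mu_s,\Delta'_s)Q^{t-1-s}f,\qquad B(\mu_s,\Delta'_s)g=\Delta'_s(Hg)+B(\Delta_s,\Delta'_s)g .
\end{equation}
We show by induction on $t\geq 1$ that $\E[|\Delta_tf|;\G_j]\le A'N_j(f)t^{-\alpha}$ for all $f$, with $A'\ge A_{j-1}$ chosen below. By \eqref{eq:B}, \eqref{eq:mult}, the definition of $\G_j$ and the two induction hypotheses, for $T_j\le s<t$,
\[
\E\big[|B(\Delta_s,\Delta'_s)g|;\G_j\big]\le(C/n)A'N_j(g)s^{-\alpha}.
\]
With $k=t-1-s$ we have $s^{-\alpha}\le t^{-\alpha}(1+(k+1)/n)$. Lemma \ref{lem:lin} and \eqref{eq:duhamel} now give
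\[
\E\big[|\Delta_tf|;\G_j\big]\le\big[A_{j-1}r_j^\alpha(1+C\sigma_j)+CA'/n\big]N_j(f)t^{-\alpha}.
\]
The induction closes with $A':=A_{j-1}r_j^\alpha(1+C\sigma_j)/(1-C/n)$. Now average over time, using $\sum_{s=1}^ts^{-\alpha}\le t^{1-\alpha}/(1-\alpha)$ and $t-t_j\ge(1-1/n)t$, and add \eqref{eq:fluct}. This proves \eqref{eq:Y} with
\[
A_j:=\frac{A'}{(1-\alpha)(1-1/n)}+Cn\le A_{j-1}\frac{r_j^\alpha}{1-\alpha}\,e^{C(\sigma_j+1/n)} .
\]
The stated bound on $A_j$ follows from \eqref{eq:sigma}.

\emph{Step 4: the probability of $\G_j$.} Let $\xi:=(A_{j-1}T_j^{-\alpha})^{1/2}$, which we may assume is at most one. Apply \eqref{eq:Y} for level $j-1$ at the times $\lceil T_je^{i\xi}\rceil$, $i\ge0$, and use \eqref{eq:slow} between these times. For every $g$ this gives
\[
\E\big[\sup_t|\Delta'_tg|;\G_{j-1}\big]\le\Big(2\xi+\frac{\xi^2}{1-e^{-\alpha\xi}}\Big)\osc(g)\le4n\xi\osc(g).
\]
For centered $g$, \eqref{eq:B} gives $|B(\mu_s,\Delta'_s)g|\le e^D\int_0^1(|\Delta'_s(h_ug)|+\osc(g)|\Delta'_sh_u|)\,du$. Inserting this in \eqref{eq:duhamel}, we get $\E[\sup_t|\Delta_tf|;\G_{j-1}]\le Cn\xi\osc(f)$.

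As in the proof of the Glivenko--Cantelli theorem, $\G_j$ holds on $\G_{j-1}$ if $\Delta_t$ and $\Delta'_t$ stay below $1/(2n)$ in absolute value on $O(n)$ fixed sets. These are the sets $\{w>u\}$ and $\{w\ge u\}$, where $u$ is a quantile of order $i/(2n)$ under $\pi_j$ or $\pi_{j-1}$. Markov's inequality and a union bound give $\PP(\G_{j-1}\setminus\G_j)\le Cn^3\xi$. $\Box$

\vspace{0.5em}
To pass from $Y$ to $X$, we use the coupling of \cite{Barta}, but without requiring the two histories to agree.

\begin{lemma}\label{lem:couple}
For every starting state, $X$ and $Y$ can be coupled so that the probabilities $q_j(t):=\PP(X_t^{(j)}\ne Y_t^{(j)},\,\G_j)$ satisfy the following. First, $q_0(t)\le n^2/(t+1)$. Second, if $\theta\in(0,1)$ and $q_{j-1}(t)\le M(t+1)^{-\theta}$ for all $t$, then $q_j(t)\le M'(t+1)^{-\theta}$ for all $t$, where
\[
M':=\max\Big\{(T_j+1)^\theta,\ \Big(1+\frac Cn\Big)\frac{r_jM}{1-\theta}\Big\}.
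\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:couple}.} At level $0$, couple optimally over blocks of $n^2$ steps, keeping the chains together once they agree at the end of a block. Then $q_0(t)\le2^{-\lfloor t/n^2\rfloor}\le n^2/(t+1)$.

Given the lower levels of both processes, run the two copies of level $j$ independently until time $T_j$. After that, use the same coin to choose the type of move. Make the same local move if the copies agree. In a cross-temperature move, use the same time index $I$ for both proposals, and the same uniform variable $V$ for both acceptance decisions. If the proposals agree and $V\le w(Y_I^{(j-1)})$, both copies accept and meet. On $\G_j$ we have $\nu_t(w)\ge\rho_j-1/n$. So for $t\ge T_j$,
\[
q_j(t+1)\le\Big(1-v\rho_j+\frac vn\Big)q_j(t)+v\Av_{j-1,t}q_{j-1},\qquad\Av_{j-1,t}q_{j-1}\le\frac{M(t+1)^{-\theta}}{(1-\theta)(1-1/n)} .
\]
The claim is trivial for $t\le T_j$. It follows for larger $t$ by induction, since $(t+2)^{-\theta}\ge(1-1/n)(t+1)^{-\theta}$. $\Box$

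\vspace{0.5em}
\noindent{\bf Proof of Theorem \ref{thm:up}.} With a large constant $L$, take
\[
\alpha:=n^{-1/4},\qquad R_j:=\exp(\Gamma_j+2\alpha j+Ln^{3/4}),\qquad T_j:=\lfloor R_j\rfloor-1 .
\]
Since $-\log(1-\alpha)\le\alpha+\alpha^2$ and $1+\log r_i\le\gamma_i$, we have $\log A_j\le\alpha(\Gamma_j+\alpha j)+C\sqrt n$. Choose $L$ so that $A_jT_j^{-\alpha}\le e^{-4\sqrt n}$ for all $j$. Proposition \ref{prop:Y} then gives $\PP(\G_n^c)\le Cn^4e^{-2\sqrt n}$.

Let $\theta_j:=1-1/(\gamma_j+\alpha)$ and $\theta_0:=\theta_1$. These numbers are nonincreasing and at least $\alpha/2$. By \eqref{eq:gamma},
\[
\log\frac{r_j}{1-\theta_j}=\gamma_j-1+\log\Big(1+\frac\alpha{\gamma_j}\Big)\le\theta_j(\gamma_j+\alpha),
\]
and also $1+C/n\le e^{\theta_j\alpha}$. We claim that $q_j(t)\le(R_j/(t+1))^{\theta_j}$ for all $t$. This holds for $j=0$. If it holds for $j-1$, it remains true with the smaller exponent $\theta_j$, because $q_{j-1}\le1$. Lemma \ref{lem:couple} then gives it for $j$.

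Now let $t\ge R_j\exp(4n^{3/4})$. Then $q_j(t)$ and $\Av_{j,t}q_j$ are at most $Ce^{-2\sqrt n}$, and the right side of \eqref{eq:Y} is at most $e^{-4\sqrt n}\osc(f)$. Adding these errors to $\PP(\G_n^c)$ proves the statements about level $j$. Finally, the law of $Y$ does not depend on the starting state of $X$, so $\bar d(t)$ is at most twice the largest value of $\PP(\G_n^c)+\sum_jq_j(t)$. $\Box$

\section{A matching lower bound}\label{sec:low}

Fix a most likely state $z$, so that $w(z)=1$, and let $\mathbf z:=(z,\dots,z)$. Put
\[
\omega:=\max_{x\ne z}w(x),\qquad\kappa_n:=n(1-v\omega)^G .
\]
Roughly, $\kappa_n$ bounds from below the expected number of levels that are still at $z$ after their burn-in. Since $G=O(\log n)$, we always have $\kappa_n\ge n^{-C}$.

\begin{theorem}\label{thm:low}
Assume (A) and (B). For every $\eta>0$ there is $c>0$ such that
\[
d(t)\ge(1-\eta)(1-e^{-c\kappa_n})\qquad\text{whenever }\ \eta n\le\log t\le\Gamma_n-\eta n .
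\]
\end{theorem}

\begin{remark}
If $G=o(\log n)$, as in the usual algorithm, then $\kappa_n\to\infty$. Theorems \ref{thm:up} and \ref{thm:low} then give a cutoff on the logarithmic time scale: $d(t)$ falls from $1-o(1)$ to $o(1)$ at $\log t=\Gamma_n+o(n)$. With the burn-in \eqref{eq:G}, they show that the time needed to reach accuracy $n^{-C}$ is $e^{\Gamma_n+o(n)}$, for every large $C$. A coarser accuracy may be reached sooner, as section \ref{sec:needle} shows. We make no claim of sharpness for local moves that violate (B).
\end{remark}

\begin{prop}\label{prop:low}
Assume (A) and (B). For every $\eta>0$ there is $c>0$ such that, for all levels $\ell\le n$,
\[
\PP_{\mathbf z}(X_t^{(\ell)}\in W)\ge(1-\eta)(1-e^{-c\kappa_n})\qquad\text{whenever }\ \ell+\eta n\le\log t\le\Gamma_\ell-\eta n .
\]
\end{prop}

We show that a single copy of $z$ that survives a burn-in is enough. Start the process at $\mathbf z$. Fix a large integer $m$ and let $\zeta:=1/m$. Constants $c,C$ in the next two proofs do not depend on $m$, while $O(\cdot)$ and $o(\cdot)$ may. Let $\mathcal E$ be the event that $X^{(i)}_{t_i}=z$ for some $i\in[\sqrt n,\zeta n]$. Given the levels below it, such a level stays at $z$ throughout its burn-in with probability at least $(1-v\omega-n^{-3})^G=(1-o(1))\kappa_n/n$. Hence
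\begin{equation}\label{eq:seed}
\PP(\mathcal E)\ge1-e^{-\zeta\kappa_n/2}.
\end{equation}
Let $Z_j(y)$ be the number of times $s\in[t_j,e^y)$ at which $X_s^{(j)}=z$.

\begin{lemma}\label{lem:grow}
There is a constant $C_1$ such that, for large $m$ and with $\xi:=C_1(\log m)/m$,
\[
\PP\big(Z_k(\Gamma_k+\xi n)\ge e^{\Gamma_k-\xi n}\,\big|\,\mathcal E\big)\to1\qquad\text{uniformly in }k\in[2\zeta n,n].
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:grow}.} Let $\mathcal R_j$ be the event that $\hat\pi_{j-1,s}(w)\le\rho_j+3\zeta$ for all $s$ with $\Gamma_j+\zeta n/2\le\log s\le n^2$, and let $\mathcal R:=\bigcap_j\mathcal R_j$. Apply Theorem \ref{thm:up} and Markov's inequality at the times $\lceil e^{l\zeta}\rceil$, and \eqref{eq:slow} between them. This gives $\PP(\mathcal R^c)\le e^{-\sqrt n/2}$, so $\PP(\mathcal R\mid\mathcal E)\to1$ by \eqref{eq:seed}.

Split $\mathcal E$ into the events $\mathcal E_i$ that $i$ is the smallest level as in its definition. The event $\mathcal E_i$ is determined by the levels up to $i$. On it, \eqref{eq:z} shows that level $i+1$ has $\mu_{s+1}(z)\ge v/(s+1)$ for $s\ge t_i$. So $Z_{i+1}(\zeta n)$ has conditional mean at least $v\zeta n/2$. By \eqref{eq:var} and Chebyshev's inequality,
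\begin{equation}\label{eq:first}
\PP\big(Z_{i+1}(\Gamma_{i+1}+\zeta n)<\sqrt n\mid\mathcal E_i\big)=O(1/n).
\end{equation}

Next let $j>i$, $M>0$ and $\Gamma_j+\zeta n/2\le y\le n^2-1$. Condition on the levels below $j$, and suppose that $\mathcal R_j$ holds and $Z_{j-1}(y)\ge M$. For $s\in[e^y,e^{y+\zeta})$, \eqref{eq:z} and (B) give
\[
\mu_{s+1}(z)\ge vMe^{-y-2\zeta}+\big[1-v(\rho_j+3\zeta)-n^{-3}\big]\mu_s(z).
\]
So $\mu_s(z)\ge(1-C\zeta)r_jMe^{-y}$ after the first $n$ steps of this interval. Summing over $s$ and using \eqref{eq:var} again,
\begin{equation}\label{eq:cell}
\PP\big(\mathcal R,\ Z_{j-1}(y)\ge M,\ Z_j(y+\zeta)-Z_j(y)<(1-C\zeta)\zeta r_jM\ \big|\ \mathcal E_i\big)=O(1/M).
\end{equation}

We apply this in blocks of $m$ levels. A block starts from a deterministic triple $(j,y,M)$ for which we know that $Z_j(y)\ge M$. The first triple comes from \eqref{eq:first}. Put $p:=(1-C\zeta)\zeta r_{j+m}$, with $C$ as in \eqref{eq:cell}, and $L:=\lceil m^2\gamma_{j+m}\rceil+m$. The $r_j$ are nonincreasing. So \eqref{eq:cell} and Pascal's rule show that, on $\mathcal R$ and outside an event of conditional probability $O(1/M)$,
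\begin{equation}\label{eq:pascal}
Z_{j+k'}(y+l\zeta)\ge Mp^{k'}\binom l{k'}\qquad(0\le l\le L,\ \ 0\le k'\le m\wedge(n-j)).
\end{equation}
The next block starts from $(j+m,\ y+L\zeta,\ Mp^m\binom Lm)$. We have $m\gamma_{j+m}\le L\zeta\le m\gamma_{j+m}+2$. Using $m!\le em(m/e)^m$ and the definition of $\gamma$,
\[
p^m\binom Lm\ge\frac{(pm^2\gamma_{j+m})^m}{m!}\ge\frac{(er_{j+m}\gamma_{j+m})^m}{Cm}=\frac{e^{m\gamma_{j+m}}}{Cm}\ge2 .
\]
Thus $M$ at least doubles in each block, and all exceptional probabilities sum to $O(n^{-1/2})$.

There are at most $\zeta n$ complete blocks. By monotonicity, the terms $m\gamma_{\cdot}$ of the blocks up to level $j$ sum to a number between $\Gamma_j-\Gamma_{i+1}-m\gamma_1$ and $\Gamma_j-\Gamma_{i+1}$. Since $\Gamma_{i+1}\le C\zeta n$, every triple satisfies
\[
\Gamma_j+\zeta n-O(1)\le y\le\Gamma_j+3\zeta n,\qquad\log M\ge\Gamma_j-C\zeta n\log m .
\]
The bounds on $y$ justify each use of \eqref{eq:cell}. The lemma now follows from \eqref{eq:pascal}, with $l=L$, in the block that contains level $k$. $\Box$

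\vspace{0.5em}
\noindent{\bf Proof of Proposition \ref{prop:low}.} We take $m$ large depending on $\eta$, so that $\xi$ is small. The function $k\mapsto\Gamma_k+\ell-k$ increases from $\ell$ to $\Gamma_\ell$ in bounded steps. So there is a level $k$ with
\begin{equation}\label{eq:k}
\log t=\Gamma_k+2\xi n+(\ell-k)+O(1),
\end{equation}
and both $k$ and $\ell-k$ are at least $c\eta n$. Put
\[
\tilde w:=w\vee u_0,\qquad u:=e^{-5\xi n/(\ell-k)},\qquad\phi_j:=(\tilde w/u)^{\ell-j+1}\quad(k\le j\le\ell).
\]
Then $\phi_j\le e^{6\xi n}$ and $\phi_k(z)\ge e^{5\xi n}$.

\vspace{0.3em}
\noindent{\bf Claim:} At each level $j\in(k,\ell]$ and for all $s\ge e^k$, we have $\mu_s\phi_j\ge(1\wedge\nu_s\phi_{j-1})-2n^{-2}$.

\noindent{\bf Proof of Claim:} Write $\nu=\nu_s$. Let $\mathcal M$ be the set of nonnegative, nondecreasing functions of $\tilde w$. If two independence samplers use the same proposal and the same uniform variable, the order of their values of $w$ is preserved \cite{CT}. Also $K_\nu g=\nu g$ off $W$, for $g\in\mathcal M$. So $\tilde Q:=(1-v)I+vK_\nu$ maps $\mathcal M$ into itself. For $g\in\mathcal M$ we have $P^{(j)}g\ge(1-n^{-3})g$: on $W$ by (B), and off $W$ because $g$ is minimal there. Hence $Q_\nu^n\phi_j\ge(1-n^{-2})\tilde Q^n\phi_j$.

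The kernel $\tilde Q$ preserves $\nu w/\nu(w)$ and contracts oscillations by $1-\lambda$. By \eqref{eq:slow}, each of the $n$ proposal distributions before time $s$ is within $2n/s$ of $\nu$. Therefore
\[
\mu_s\phi_j\ge(1-n^{-2})\frac{\nu(w\phi_j)}{\nu(w)}-e^{6\xi n}\Big[(1-\lambda)^n+\frac{2n^2}s\Big],
\]
and the last term is below $n^{-2}$ if $\xi$ is small. Replacing $w$ by $\tilde w$ only adds weight where $\phi_j$ is minimal. Together with Jensen's inequality, this gives
\[
\frac{\nu(w\phi_j)}{\nu(w)}\ge\frac{\nu(\phi_{j-1})}{\nu(\tilde w/u)}\ge\nu(\phi_{j-1})^{1-1/(\ell-j+2)}\ge1\wedge\nu(\phi_{j-1}).\quad\Box
\]

Let $f_j(s):=\E[1\wedge\hat\pi_{j,s}\phi_j\mid\mathcal E]$ for $s\ge e^k$, and $f_j(s):=0$ otherwise. By \eqref{eq:var}, for $s\ge e^k$ the conditional standard deviation of $\hat\pi_{j,s}\phi_j$ is at most $Ce^{6\xi n}s^{-1/2}\le n^{-2}$. The Claim and concavity of $x\mapsto1\wedge x$ therefore give $f_j(s)\ge\Av_{j,s}f_{j-1}-3n^{-2}$. In terms of the backward times from $\tau_{\ell-1}=t$,
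\[
\E\big[\phi_\ell(X_t^{(\ell)})\mid\mathcal E\big]\ge\E f_k(\tau_k)-3/n .
\]
By Lemma \ref{lem:grow}, $f_k(s)\to1$ uniformly for $\log s\in[\Gamma_k+\xi n,\Gamma_k+3\xi n]$. By \eqref{eq:back}, \eqref{eq:k} and the law of large numbers, $\log\tau_k$ lies in this interval with probability $1-o(1)$. So $\E[\tilde w(X_t^{(\ell)})\mid\mathcal E]\ge u-o(1)$, and
\[
\PP(X_t^{(\ell)}\notin W\mid\mathcal E)\le\frac{1-u+o(1)}{1-u_0}\le\eta
\]
if $\xi$ is small enough. Combine this with \eqref{eq:seed}. $\Box$

\vspace{0.5em}
\noindent{\bf Proof of Theorem \ref{thm:low}.} By (B), $\rho_j\le\rho_{n+1}\le u_0^2$ for $j\le n$. Hence $\gamma_j\ge\gamma(u_0^{-2})>1$, and $\pi_j\ge\pi_{j-1}/u_0$ on $W$. In particular $\pi_\ell(W)\le u_0^{n-\ell}$. Let $\eta'$ be small compared with $\eta$, and let $\ell$ be the first level with $\Gamma_\ell\ge\log t+\eta'n$. Since $\ell\le\Gamma_\ell/\gamma(u_0^{-2})$ and $\log t\ge\eta n$, we have $\ell+\eta'n\le\log t$. So Proposition \ref{prop:low} applies with $\eta'$. Since $\log t\le\Gamma_n-\eta n$, the difference $n-\ell$ is of order $n$. Thus $\pi_\ell(W)$ is exponentially small, and negligible compared with $1\wedge\kappa_n$. $\Box$

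\section{The cautionary example revisited}\label{sec:needle}

We return to the needle in a haystack from section \ref{sec:ex}. Let $U$ be the uniform distribution on $\X^{n+1}$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:needle}
For the needle in a haystack, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $(\log t-n\log(2e))/\sqrt n\to b\in[-\infty,\infty]$, then
\[
\PP_U(X_t^{(n)}=z)\to\frac{\Phi(b)}{\delta+\Phi(b)},\qquad\|\Law_U(X_t^{(n)})-\pi\|\to\frac1{\delta+1}-\frac{\Phi(b)}{\delta+\Phi(b)} .
\]
\item For every $\eta>0$ there is $c>0$ such that
\[
\|\Law_{\mathbf z}(X_t)-\Law_U(X_t)\|\ge(1-\eta)(1-e^{-c\kappa_n})\qquad\text{whenever }\ \eta n\le\log t\le(\gamma(2)-\eta)n,
\]
while $\bar d(t)\le e^{-\sqrt n}$ whenever $\log t\ge(\gamma(2)+\eta)n$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:plateau}
Use Barta's burn-in with $\epsilon<1$, computing \eqref{eq:G} from the smallest admissible value $D=\log r$. Then $v\omega=\lambda\le1/2$, so $\kappa_n\ge\epsilon/4$. Throughout the first range in (b), $\bar d(t)$ thus stays between $c\epsilon$ and $\epsilon$. A larger value of $D$ lowers our bound on the height of this plateau by a power of $n$, and leaves its length unchanged.
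\end{remark}

Let $y_j:=r^j2^{-n}$, so that $y_n=1/\delta$. Put $J:=\lceil\log^2n\rceil$, $T_-:=2^n/n^2$ and $T_+:=2^n\exp(n^{1/3})$. Let $\mathcal H_j$ be the event that no level up to $j$ visits $z$ before time $T_-$.

\begin{lemma}\label{lem:needle}
Start the process from $U$.
\begin{enumerate}[label=(\roman*)]
\item For all $j$ and $t$, $\PP(X_t^{(j)}=z)\le y_j$, and $\PP(X_t^{(j)}=x)\le2^{-n}$ for $x\ne z$.
\item $\PP(\mathcal H_n)\to1$.
\item $\E|\hat\pi_{J,t}(z)/y_J-1|\to0$ uniformly in $t\ge T_+$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:needle}.} (i) Use induction on $j$ and $t$. The bound is a multiple of $\pi_j$, so local moves preserve it. Cross-temperature moves preserve it too, because $\mu K_\nu(x)\le\nu(x)$ for $x\ne z$, and $\mu K_\nu(z)\le\nu(z)+(1-1/r)\mu(z)$.

(ii) This estimate is in \cite{Barta}. It also follows from (i). The first visit to $z$ occurs at time zero or by a local move, which has probability at most $2^{-n}$ for each level and time.

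(iii) Apply Proposition \ref{prop:Y} with $\alpha=1/2$ and all $T_j=\lceil\exp(n^{1/4})\rceil$. Then $A_J\le\exp(C\log^2n)$, so $\PP(\G_J)\to1$, and for $t\ge T_+$,
\[
\E\big[|\check\pi_{J,t}(z)-\pi_J(z)|;\G_J\big]\le A_J(y_J/t)^{1/2}=o(y_J).
\]
Lemma \ref{lem:couple} with $\theta=1-1/n$ gives $q_J(s)\le\exp(2n^{1/4})(s+1)^{-\theta}$. Hence $\Av_{J,t}q_J\le Cn\exp(2n^{1/4})/T_+=o(y_J)$. Since $\pi_J(z)\sim y_J$, we find that $\hat\pi_{J,t}(z)/y_J\to1$ in probability. This variable is nonnegative and has mean at most one by (i), so it also converges in $L^1$. $\Box$

\vspace{0.5em}
\noindent{\bf Proof of Theorem \ref{thm:needle}.} For (b), take the level $\ell$ from the proof of Theorem \ref{thm:low}. Proposition \ref{prop:low} bounds $\PP_{\mathbf z}(X_t^{(\ell)}=z)$ from below, while $\PP_U(X_t^{(\ell)}=z)\le y_\ell$ is exponentially small. The bound on $\bar d$ is Theorem \ref{thm:up}. We prove (a) in three steps.

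\emph{Step 1: a recursion for the mass of the needle.} Let $F(q):=rq/(1+(r-1)q)$. This function is $r$-Lipschitz on $[0,1]$, and $\nu(z)/\nu(w)=F(\nu(z))$. Fix $j>J$ and put $\Theta_s:=\mu_s(z)-F(\nu_s(z))$. By Lemma \ref{lem:needle}(i), $\E|\Theta_s|\le2y_j$, the last term of \eqref{eq:z} has mean absolute value at most $2^{-n}$, and $\E|\nu_{s+1}(z)-\nu_s(z)|\le4y_{j-1}/s$ for $s\ge2n^2$. For such $s$, \eqref{eq:z} gives
\[
\E|\Theta_{s+1}|\le(1-\lambda)\E|\Theta_s|+y_j(r^{-J}+4/s).
\]
Hence $\E|\Theta_s|\le y_jn^{-2}$ for $s\ge n^3$. By \eqref{eq:var}, $\hat\pi_{j,s}(z)$ differs from $\Av_{j,s}\mu_\cdot(z)$ by at most $C(y_j/s)^{1/2}$ in $L^1$. For $s\ge T_-$ we have $sy_j\ge r^J/n^2$, and so
\begin{equation}\label{eq:rec}
\E\big|\hat\pi_{j,s}(z)-\Av_{j,s}F(\hat\pi_{j-1,\cdot}(z))\big|\le2y_jn^{-2}\qquad(s\ge T_-).
\end{equation}

\emph{Step 2: an approximate solution.} Let $\psi_J(s):=\one\{s\ge T_+\}$ and $\psi_j(s):=\Av_{j,s}\psi_{j-1}$ for $j>J$. Let $\Lambda(y):=y/(1+y)$, so that $F(\Lambda(y))=\Lambda(ry)$ and $|\Lambda''|\le2$. Define
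\[
e_j(s):=y_j^{-1}\,\E\big[|\hat\pi_{j,s}(z)-\Lambda(y_j\psi_j(s))|;\mathcal H_j\big].
\]
This vanishes for $s<T_-$. By \eqref{eq:rec} and Taylor's formula, for all $s\ge t_j$,
\[
e_j(s)\le\Av_{j,s}e_{j-1}+2n^{-2}+y_j\Av_{j,s}\big[(\psi_{j-1}-\psi_j(s))^2\big].
\]
If $t<T_-$, the first limit in (a) follows from Lemma \ref{lem:needle}(ii), so assume $t\ge T_-$. With the backward times from $\tau_{n-1}=t$, iteration gives
\begin{equation}\label{eq:e}
e_{n-1}(t)\le\E e_J(\tau_J)+\frac2n+\sum_{j=J+1}^{n-1}y_j\,\E\big[(\psi_{j-1}(\tau_{j-1})-\psi_j(\tau_j))^2\big].
\end{equation}
By Lemma \ref{lem:needle}, the first term is at most $\PP(T_-\le\tau_J<T_+)+o(1)$. This tends to zero by \eqref{eq:back} and the central limit theorem, since $\log(T_+/T_-)=o(\sqrt n)$.

Next, $\psi_j(s)=\PP(\tau_J\ge T_+\mid\tau_j=s)$. For fixed $n-j$, the central limit theorem gives, uniformly in $s$,
\[
\psi_j(s)=\Phi\big((\log s-n\log(2e))/\sqrt n\big)+o(1).
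\]
For fixed $n-j$, the variable $\log(t/\tau_j)$ is tight, so $\psi_j(\tau_j)\to\Phi(b)$ in probability. As $y_j\le2^{j-n}/\delta$, the sum in \eqref{eq:e} tends to zero by dominated convergence.

Thus $e_{n-1}(t)\to0$. By Lemma \ref{lem:needle}(ii), $F(\hat\pi_{n-1,t}(z))\to\Lambda(\Phi(b)/\delta)$ in probability. The bound on $\Theta_t$ at level $n$ now gives the first limit in (a).

\emph{Step 3: the haystack.} It remains to show that $\Law_U(X_t^{(n)})$ is, up to $o(1)$, a mixture of $\pi_0$ and the point mass at $z$. For $b=-\infty$ this follows from Step 2 and Lemma \ref{lem:needle}(i), so let $b>-\infty$.

For $f:\X\to[0,1]$, let $f^\circ$ equal $f-\pi_0f$ off $z$, and zero at $z$. Then $|K_\nu f^\circ|\le|\nu f^\circ|$. Also, $|P^{(j)}f^\circ-(P^{(0)}f)^\circ|$ is at most $P^{(0)}(\cdot,z)$ off $z$, and at most $r^{-j}/2$ at $z$. Put $\chi_j(s):=\sup_f\E|\mu_sf^\circ|$ and $\hat\chi_j(s):=\sup_f\E|\hat\pi_{j,s}f^\circ|$. Lemma \ref{lem:needle}(i) gives, for $j\ge1$,
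\[
\chi_j(s+1)\le v\hat\chi_{j-1}(s)+(1-v)\chi_j(s)+2^{-n}.
\]
Iterating $n$ times and using \eqref{eq:slow}, we get $\chi_j(s)\le\hat\chi_{j-1}(s)+n^{-2}$ for $s\ge e^{n/2}$. Redefine $\hat\chi_j(s):=1$ for $s<e^{n/2}$. Then \eqref{eq:var} gives $\hat\chi_j(s)\le\Av_{j,s}\hat\chi_{j-1}+2n^{-2}$ for all $s\ge t_j$. By Theorem \ref{thm:up}, $\hat\chi_0(s)\to0$ uniformly in $s\ge e^{n/2}$. Hence
\[
\chi_n(t)\le\PP(\tau_0<e^{n/2})+o(1).
\]
This tends to zero by \eqref{eq:back}, because $\log t\ge(1+\log2)n-o(n)$ and $\log2>1/2$. $\Box$

\section{Convergence diagnostics}\label{sec:diag}

Diagnostics such as that of Gelman and Rubin \cite{GR} compare runs from different starting points. For a Markov chain this is supported by two facts \cite[section 4.4]{LPW}: the distances $d$ and $\bar d$ agree up to a factor two, and $\bar d$ is submultiplicative. Barta showed that the first fact fails badly for interacting tempering. Remark \ref{rem:plateau} shows that the second one fails as well. The early forgetting is produced by the burn-in, and what the burn-in leaves behind can persist for exponentially long.

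At high accuracy, however, a link between the two distances returns. For the needle, $d$ and $\bar d$ both fall below $n^{-C}$, for large $C$, at time $e^{\gamma(2)n+o(n)}$. Whether a comparison of runs can detect this depends on the burn-in. With \eqref{eq:G}, the laws of two runs differ by at most $\epsilon$ from time $t_n$ on. With $G=0$, Theorem \ref{thm:needle}(b) shows that runs from $\mathbf z$ and from $U$ can be told apart with probability close to one, on every exponential time scale before that of convergence. In this example the burn-in removes most of the signal on which the diagnostic relies.

Finally, a mode is often considered a good place to start a sampler. Under (B), it is the worst place on the exponential scale. For the needle without burn-in, starting every level at the state that carries at least half of the target mass delays convergence from $(5.43\ldots)^n$ to $(14.56\ldots)^n$ steps.

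\end{document}
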